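# The Cost of Conditioning on the Input

Claude

*Autonomous unpublished manuscript*

### How much larger than a joint OOM an approximate input-output OOM must be

## Summary

A controlled stochastic process can be modelled by an input-output observable operator model (IO-OOM), or by an ordinary OOM for inputs and outputs together. Under uniformly random input, exact models of the two kinds have the same minimal dimension. This report shows that approximate models do not.

We use binary alphabets and uniform input, and measure loss by relative entropy per step. If an $N$-dimensional joint OOM has loss at most $\eta/2$, then a lookup table with at most $4N^{4/\eta}$ states has loss at most $\eta$. We prove that for $1/\log N\le\eta\le10^{-3}$, valid IO-OOMs improve on this in the worst case only by a constant factor in the exponent. For smaller $\eta$, a second example forces a dimension exponential in a power of $N$. In both examples the true system is a finite POMDP and the joint model is a hidden Markov model.

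## Contents

1. Introduction
   - 1.1 Joint models, controlled models and notation
2. From joint OOMs to IO-OOMs
3. Search processes
   - 3.1 A small joint model
   - 3.2 What an IO-OOM can find
4. Lower bounds on the dimension
   - 4.1 Linear systems
   - 4.2 Matching words
5. Conclusion

References

## 1 Introduction

Thon [11] develops the theory of IO-OOMs and tests a learning algorithm on systems driven by uniformly random input. His Remark 3 describes an alternative: fit an ordinary OOM to the input-output pairs, and condition on the input afterwards. Under uniform input every IO-OOM gives such a joint OOM of the same dimension, and every exact joint OOM can be converted back. This suggests that nothing is lost by using IO-OOMs.

We show that much can be lost once the models are approximate. For binary alphabets and $1/\log N\le\eta\le10^{-3}$, we construct a system that an $N$-state hidden Markov model (HMM) describes with loss at most $N^{-1/5}$. Every valid IO-OOM with loss at most $\eta$ for this system has dimension $N^{\Omega(1/\eta)}$, and this order of the exponent is optimal. We also obtain a separation in the squared prediction error used in [11], and an exponential separation at smaller losses. The lower bounds apply to POMDPs and to linear predictive state representations, since these define IO-OOMs [12].

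The closest result on prediction is that of Sharan, Kakade, Liang and Valiant [8]: a window of $(\log N)/\eta$ symbols predicts an $N$-state HMM with loss $\eta$. Our upper bound is a variant of theirs. Their lower bounds either restrict the predictor to a window or assume computational hardness. Ours are unconditional and allow arbitrary real operators. Bounds on finite memory, such as that of Raz [6], do not cover this case, because the state of an IO-OOM is a real vector. Baltieri et al. [2] compare joint and controlled models by counting causal states, but their comparison concerns exact models.

Our method comes from communication complexity, in particular from the work on matrix rank in [10], [4] and [9]. We indicate the borrowed ideas where they occur. To our knowledge, the separation between joint OOMs and IO-OOMs and the determination of its order are new.

### 1.1 Joint models, controlled models and notation

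Throughout, the input and output alphabets are $A=O=\{0,1\}$, we put $\Sigma=A\times O$, and $\log$ has base two. Words over $\Sigma$ carry a bar.

A *controlled stochastic process* (CSP) is a function $Q:\Sigma^*\to[0,1]$ that equals one on the empty word and satisfies $Q(\bar h)=\sum_oQ(\bar hao)$ for all $\bar h$ and $a$. We write $Q(\bar s\mid\bar h)=Q(\bar h\bar s)/Q(\bar h)$.

A $d$-dimensional *IO-OOM* consists of real $d\times d$ matrices $\tau_{a,o}$ and a vector $w_0$ such that

- (i) $\mathbb 1w_0=1$,
- (ii) $\mathbb 1\sum_o\tau_{a,o}=\mathbb 1$ for each $a$,
- (iii) $\mathbb 1\tau_{\bar s}w_0\ge0$ for each $\bar s\in\Sigma^*$.

Here $\mathbb 1$ is the row vector of ones, and $\tau_{\bar s}$ is the product of the operators of $\bar s$ from right to left. The model defines the CSP $Q(\bar s)=\mathbb 1\tau_{\bar s}w_0$, with which we identify it. IO-OOMs in this report are always *valid*, that is, they satisfy (iii).

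A *joint OOM* is defined in the same way, with (ii) replaced by $\mathbb 1\sum_{a,o}\tau_{a,o}=\mathbb 1$. It defines a stochastic process $R$ over $\Sigma$. If all entries are nonnegative, we call an IO-OOM a *POMDP* and a joint OOM an *HMM*.

Every process factors as $R=R_iR_o$. The policy $R_i$ is the product of the conditional probabilities of the inputs, and the CSP $R_o$ is the corresponding product for the outputs [11, Section 1.1].

The true system is a CSP $P_o$ driven by the uniform policy $P_i(\bar s)=2^{-|\bar s|}$. We put $P=P_iP_o$.

**Definition 1.** The *loss* of a process $R$ is

$$\operatorname{loss}(R)=\limsup_{T\to\infty}\frac1T\sum_{\bar s\in\Sigma^T}P(\bar s)\log\frac{P(\bar s)}{R(\bar s)}.$$

For a CSP $Q$ we put $\operatorname{loss}(Q)=\operatorname{loss}(P_iQ)$. If $Q$ is positive wherever $P_o$ is, its *prediction error* is

$$\operatorname{err}(Q)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_P\,\frac12\sum_{o}\big(P_o(a_to\mid\bar h_{t-1})-Q(a_to\mid\bar h_{t-1})\big)^2,$$

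where $\bar h_{t-1}$ is the history before time $t$.

The prediction error is the long-run mean of the measure in [11, equation (16)]. The loss charges a joint model also for its mistakes about the input, so the comparison does not favour joint models:

**Lemma 1.** *If $\operatorname{loss}(R)$ is finite, then $\operatorname{err}(R_o)\le\operatorname{loss}(R_o)\le\operatorname{loss}(R)$.*

*Proof.* By the chain rule, the relative entropy of $P$ from $R$ is a sum of nonnegative terms, one for each input and one for each output. The output terms make up the relative entropy of $P$ from $P_iR_o$. By Pinsker's inequality, each of them is at least the corresponding term of $\operatorname{err}(R_o)$. ∎

## 2 From joint OOMs to IO-OOMs

Halving the operators of an IO-OOM gives a joint OOM with the same dimension and loss. Conversely, suppose that a minimal joint OOM represents $P$ exactly. Doubling its operators gives a representation of $P_o$. Condition (ii) holds on all vectors $\tau_{\bar s}w_0$, and these span the state space. So the exact minimal dimensions agree. The following quantity measures what remains of this for approximate models.

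**Definition 2.** Let $D(N,\eta)$ be the least $d$ with the following property. Every system that has a joint OOM of dimension at most $N$ and loss at most $\eta/2$ also has an IO-OOM of dimension at most $d$ and loss at most $\eta$.

For the upper bound we replace the mutual information argument of [8] by the choice of a barycentric spanner [1]. No stationarity is needed.

**Theorem 1.** *Let $R$ be an $N$-dimensional joint OOM and let $l\ge1$ be an integer. There is a POMDP $Q$ with fewer than $4^l$ states and*

$$\operatorname{loss}(Q)\le\operatorname{loss}(R)+\frac{\log N}{l}.$$

*In particular, $D(N,\eta)\le4N^{4/\eta}$.*

*Proof.* The distributions $R(\cdot\mid\bar h)$ on $\Sigma^l$, for $R(\bar h)>0$, span a space of dimension $k\le N$. In their compact closure choose $\nu_1,\dots,\nu_k$ with the largest absolute determinant, taken in a fixed basis of this space. By Cramer's rule, each $R(\cdot\mid\bar h)$ is a combination of the $\nu_j$ with coefficients in $[-1,1]$. Hence $R(\cdot\mid\bar h)\le N\nu$, where $\nu$ is the average of the $\nu_j$.

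Let $R'$ consist of independent blocks with law $\nu$. Multiplying over blocks, and summing over the completions of a partial last block, gives

$$R(\bar s)\le N^{\lceil|\bar s|/l\rceil}R'(\bar s).$$

By Lemma 1, $Q=R'_o$ has the stated loss. Its output probabilities can be taken to depend only on the current input and the part of the current block already seen. So it is a POMDP with one state for each word of length less than $l$. For the last claim take $l=\lfloor2(\log N)/\eta\rfloor+1$. ∎

## 3 Search processes

Our examples read a problem instance and then output a solution. A joint model can choose the solution first and generate an instance to fit it. If almost all instances have about the same number of solutions, this hardly disturbs the input distribution. An IO-OOM must accept the instance it is given.

**Definition 3.** A *search problem* consists of a space $G=\mathbb F_2^L$ of instances, a set $Z=\{0,1\}^n$ of candidates, and linear maps $H_z:G\to\mathbb F_2^\kappa$ for $z\in Z$, where $\kappa<n$. For uniform $g\in G$, the vectors $H_zg$ are required to be uniform and pairwise independent. We call $z$ a *solution* of $g$ if $H_zg=0$.

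The associated *search process* is the CSP that runs in independent blocks of length $B=2L+n$ as follows.

1. For $2L$ steps it outputs $0$. It reads the inputs as $x,y\in G$ and puts $g=x+y$.
2. For $n$ steps it ignores the input and outputs the bits of a uniformly random solution of $g$. If there is none, it outputs a uniformly random element of $Z$.

A search process is a finite POMDP, since it suffices to store the current block. Write $t(g)$ for the number of solutions, and put $\lambda=2^{n-\kappa}\ge2$. Pairwise independence and Chebyshev's inequality give

$$\mathbb E\,t=\lambda,\qquad\operatorname{Var}t\le\lambda,\qquad\Pr(t=0)\le1/\lambda.\tag{1}$$

### 3.1 A small joint model

Small probabilistic automata can generate strings subject to parity constraints, a device that goes back to Kearns et al. [3]. We use it to plant a solution.

**Proposition 1.** *Every search process has an HMM $R$ with at most $2B\,2^{n+\kappa}$ states and*

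$$\operatorname{loss}(R)\le\frac{6\log\lambda}{\lambda B}.$$

*Proof.* We describe the model and then bound its loss.

*Construction of $R$:*

In each block, the first $2L$ outputs are $0$ and the last $n$ inputs are uniform. With probability $1/\lambda$, all remaining symbols are uniform as well. This branch stores only the position in the block.

Otherwise the model draws $z\in Z$ uniformly, generates $(x,y)$ uniformly subject to $H_z(x+y)=0$, and outputs $z$. The law of the next bit of $(x,y)$ depends only on the position, on $z$, and on the contribution of the previous bits to $H_z(x+y)$. So this branch needs at most $B\,2^{n+\kappa}$ states.

*The loss of $R$:*

A block with instance $g$ and output $z$ has probability

$$2^{-B}\left(\frac{1-1/\lambda}{\lambda}\,[H_zg=0]+\frac{2^{-n}}{\lambda}\right),$$

where square brackets denote an indicator. On the support of $P$, the block probabilities therefore satisfy

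$$\frac PR\le\frac1{1-1/\lambda}\cdot\frac{\lambda}{\max(t,1)}.$$

With $u=t/\lambda$, we have

$$\ln\frac{\lambda}{\max(t,1)}\le(1-u)+4(\ln\lambda)(1-u)^2.$$

For $u<1/2$ this holds because the left side is at most $\ln\lambda$. For $u\ge1/2$ it follows from $-\ln u\le(1-u)+(1-u)^2$. By (1), the right side has mean at most $4(\ln\lambda)/\lambda$.

Also $-\log(1-1/\lambda)\le2/\lambda$. The relative entropy per block is thus at most $6(\log\lambda)/\lambda$. Blocks are independent under both processes, which gives the claim. ∎

### 3.2 What an IO-OOM can find

Let $Q$ be an IO-OOM and let $\bar h$ be any history with $Q(\bar h)>0$. Define

$$\beta(\bar h)=\mathbb E\,\frac{Q(\bar s\mid\bar h)}{P_o(\bar s)}=2^{-B}\sum_{\bar s\in\Sigma^B:\,P_o(\bar s)>0}Q(\bar s\mid\bar h),\tag{2}$$

where the expectation is over one block $\bar s$ drawn from $P$. This is the probability that the model, started after $\bar h$ and fed uniform input, produces a block that the search process could have produced.

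**Lemma 2.** *If $\beta(\bar h)\le\beta$ whenever $Q(\bar h)>0$, then $\operatorname{loss}(Q)\ge\log(1/\beta)/B$.*

*Proof.* We may assume that $Q$ is positive on the support of $P$, since otherwise its loss is infinite. Condition on the history before a block. By Jensen's inequality, the mean of $\log\big(P_o(\bar s)/Q(\bar s\mid\bar h)\big)$ is at least $\log(1/\beta)$. Now sum over blocks. ∎

For $f:G\to\mathbb R$ and a character $\chi$ of $G$, put $\hat f(\chi)=\mathbb E[f\chi]$ and $\|\hat f\|_1=\sum_\chi|\hat f(\chi)|$. Unmarked expectations over $G$ are uniform. The passage from rank to Fourier coefficients in the next proof is standard in communication complexity; see [4].

**Proposition 2.** *Let $Q$ have dimension $d$, and let $Q(\bar h)>0$. There is a function $f:G\to[0,1]$ that vanishes on all instances without a solution and satisfies*

$$\|\hat f\|_1\le\sqrt{d\,2^{n+\kappa}},\qquad\beta(\bar h)\le\mathbb Ef+1/\lambda.$$

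*Proof.* Consider the block that has first inputs $x,y$ and outputs $0^{2L}z$. Let $Q_z(x,y)$ be its value under $Q(\cdot\mid\bar h)$, averaged over the last $n$ inputs.

Cutting the operator product after $L$ steps writes $Q_z(x,y)$ as a row vector depending on $(y,z)$ times a column vector depending on $x$. So the matrix $Q_z$ has rank at most $d$. Conditions (ii) and (iii) give $Q_z(x,y)\ge0$ and $\sum_zQ_z(x,y)\le1$ for *all* $x,y$.

Hence the matrix

$$S(x,y)=\sum_{z\in Z}\ \sum_{v\in\mathbb F_2^\kappa}[H_zx=v]\;Q_z(x,y)\;[H_zy=v]$$

has entries in $[0,1]$ and rank at most $d\,2^{n+\kappa}$. It is the sum of $Q_z(x,y)$ over the solutions $z$ of $x+y$.

Put $f(g)=\mathbb E_xS(x,x+g)$. Then $f(g)=0$ if $t(g)=0$. Solvable instances contribute $\mathbb Ef$ to (2). The others contribute at most $\Pr(t=0)\le1/\lambda$.

Finally, $\hat f(\chi)=\mathbb E_{x,y}\,\chi(x)S(x,y)\chi(y)$. These numbers are the diagonal entries of $S/|G|$ in the orthonormal basis $\chi/\sqrt{|G|}$. The sum of their absolute values is at most the trace norm of $S/|G|$, and hence at most $\sqrt{\operatorname{rank}S}$ times its Frobenius norm. That Frobenius norm is at most one. ∎

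## 4 Lower bounds on the dimension

We now give two search problems in which almost every instance is solvable, but every function $f$ as in Proposition 2 has a small mean unless $d$ is large.

### 4.1 Linear systems

Let $q=2^r$ and $m\ge1$, and identify $\mathbb F_q$ linearly with $\mathbb F_2^r$. An instance is a pair $g=(M,b)\in\mathbb F_q^{m\times2m}\times\mathbb F_q^m$. The candidates are $z\in\mathbb F_q^{2m}$, and $H_zg=Mz+b$. For $z\ne z'$, the pair $(Mz+b,\,M(z+z'))$ is uniform, so Definition 3 is satisfied. The parameters are

$$n=2mr,\qquad\kappa=mr,\qquad\lambda=q^m,\qquad B=4m(m+1)r.$$

We call this search process the *linear solver*. By Proposition 1, it has an HMM with

$$\text{at most }2Bq^{3m}\text{ states and loss at most }q^{-m}.\tag{3}$$

Sherstov and Storozhenko [9], extending [10] and [4], showed that distinguishing rank $k$ from higher rank for a sum of two matrices takes $\Omega(k^2\log q)$ qubits of communication. Like them, we use a signed combination of distributions on matrices of different ranks. Here we need the probability of solving a uniformly random system. The direct argument below also gives the exact leading constant in the exponent.

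**Proposition 3.** *Let $1\le k\le m$. For the linear solver, every IO-OOM $Q$ of dimension $d\le q^{k^2-5m}$ satisfies $\beta(\bar h)\le16q^{k-m}$ whenever $Q(\bar h)>0$. Consequently,*

$$\operatorname{loss}(Q)\ge\frac{(m-k)r-4}{B}.$$

*Proof.* Take $f$ from Proposition 2.

*Distributions on which $f$ is small:*

For $0\le j\le k$, let $\mu_j$ be the law of $(M,b)$ with $M=\sum_{i=1}^ju_iv_i^\top$, where all $u_i$, all $v_i$ and $b$ are independent and uniform. Since $M$ has rank at most $j$, the system is solvable with probability at most $q^{j-m}$. Thus

$$0\le\mathbb E_{\mu_j}f\le q^{k-m}.\tag{4}$$

*Their Fourier coefficients:*

The characters of $G$ are

$$\chi_{\Lambda,\xi}(M,b)=(-1)^{\operatorname{Tr}(\langle\Lambda,M\rangle+\langle\xi,b\rangle)},$$

where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace and the inner products are entrywise. If $\xi\ne0$, the mean under $\mu_j$ is zero. For a single summand of $M$, averaging over $u$ gives

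$$\mathbb E\,(-1)^{\operatorname{Tr}(u^\top\Lambda v)}=\Pr(\Lambda v=0)=q^{-\operatorname{rank}\Lambda}.$$

Therefore

$$\mathbb E_{\mu_j}f=\sum_\Lambda\hat f(\chi_{\Lambda,0})\,q^{-j\operatorname{rank}\Lambda}.\tag{5}$$

*Extrapolation to the uniform distribution:*

Let

$$c(X)=\prod_{i=1}^k\frac{X-q^{-i}}{1-q^{-i}}=\sum_{j=0}^kc_jX^j.$$

Then $c(1)=1$, and $c(q^{-i})=0$ for $1\le i\le k$. Using $\prod_{i\ge1}(1-2^{-i})>0.28$ and $\prod_{i\ge1}(1+2^{-i})<2.4$, we obtain

$$\sum_j|c_j|\le9,\qquad|c(q^{-i})|\le4q^{-k(k+1)/2}\quad\text{for }i>k.$$

Multiply (5) by $c_j$ and sum over $j$. The term $\Lambda=0$ gives $\mathbb Ef$, and the terms of rank $1,\dots,k$ vanish. With (4), this yields

$$\mathbb Ef\le9q^{k-m}+4q^{-k(k+1)/2}\|\hat f\|_1.$$

Since $\|\hat f\|_1\le\sqrt{dq^{3m}}\le q^{k^2/2-m}$, we get $\beta(\bar h)\le9q^{k-m}+5q^{-m}\le16q^{k-m}$. Lemma 2 gives the bound on the loss. ∎

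The bound is nearly attained by solving $k$ of the equations and ignoring the rest.

**Proposition 4.** *For $1\le k\le m$, the linear solver has a POMDP $Q$ with at most $2Bq^{k^2+2m}$ states and*

$$\operatorname{loss}(Q)\le\frac{(m-k)r+2}{B}.$$

*Proof.* The first $2L$ outputs of each block are $0$. With probability $1/2$, the model then outputs a uniform $z$.

Otherwise it draws the last $2m-k$ coordinates $z''$ uniformly at the start of the block. While reading $x$ and $y$, it accumulates the upper left $k\times k$ submatrix $M'$ of $M$ and the first $k$ entries $b'$ of $M(0,z'')+b$. Both are linear in the input bits. It then draws a uniform solution $z'$ of $M'z'=b'$, or takes $z'=0$ if there is none, and outputs $(z',z'')$. This branch needs at most $q^{k^2+2m}$ states per position.

If $g$ is solvable, each solution has true probability at most $q^{-m}$ and model probability at least $\frac12q^{k-2m}/|\ker M'|$. If $g$ is not solvable, the ratio of true to model probability is at most $2$. In both cases this ratio is at most $2q^{m-k}|\ker M'|$. Now apply Jensen's inequality, using $\mathbb E|\ker M'|=1+(q^k-1)q^{-k}<2$. ∎

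Together the two propositions determine the trade-off between dimension and loss for the linear solver. Fix $0<\gamma<1$ and let $m\to\infty$. The least dimension that achieves loss at most $(1-\gamma)/(4m+4)$ is

$$q^{\gamma^2m^2+O(m)},$$

for IO-OOMs and POMDPs alike. To see this, take $k=\lfloor\gamma m\rfloor-5$ in Proposition 3 and $k=\lceil\gamma m\rceil+2$ in Proposition 4. By (3), a joint model does far better with $q^{O(m)}$ states.

A choice of parameters now gives the main theorem.

**Theorem 2.** *Let $N\ge2$ and $1/\log N\le\eta\le10^{-3}$. There is a finite POMDP with binary input and output such that, under uniform input,*

1. *an HMM with at most $N$ states has loss at most $N^{-1/5}$, and*
2. *every IO-OOM with loss at most $\eta$ has dimension greater than $N^{1/(700\eta)}$.*

*Hence, in this range,*

$$N^{1/(700\eta)}<D(N,\eta)\le4N^{4/\eta}.$$

*Proof.* Take the linear solver with

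$$m=2\left\lfloor\frac1{32\eta}\right\rfloor,\qquad r=\left\lfloor\frac{\log N}{4m}\right\rfloor.$$

Then $m\ge60$ and $1/(17\eta)\le m\le1/(16\eta)\le(\log N)/16$. It follows that $r\ge4$ and $N^{1/5}\le q^m\le N^{1/4}$. Since $\log N\ge1000$, we also have $2B\le2(\log N)^2\le N^{1/4}$. So (3) gives the first statement.

Apply Proposition 3 with $k=m/2$, and note that $k^2-5m\ge m^2/8$. Every IO-OOM of dimension at most $q^{m^2/8}$ has loss at least

$$\frac{mr/2-4}{4m(m+1)r}>\frac1{16m}\ge\eta,$$

where the strict inequality is equivalent to $(m-1)r>16$. Moreover, $q^{m^2/8}\ge N^{m/40}\ge N^{1/(700\eta)}$. This proves the second statement.

The bounds on $D(N,\eta)$ follow from $N^{-1/5}\le\eta/2$ and Theorem 1. ∎

Relative entropy punishes a single bad prediction heavily. A superpolynomial separation also holds for the squared error, which does not.

**Theorem 3.** *Let $q=2$ and let $m\ge40$ be even. The linear solver has an HMM $R$ with at most $16^m$ states and*

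$$\operatorname{err}(R_o)\le\operatorname{loss}(R)\le2^{-m}.$$

*Every IO-OOM $Q$ of dimension at most $2^{m^2/8}$ whose prediction error is defined has $\operatorname{err}(Q)\ge10^{-4}m^{-2}$.*

*Proof.* The first claim follows from (3) and Lemma 1.

For the second, condition on the history before a block. Let $p_t$ and $\hat p_t$ be the true and the predicted probability of the output that occurs at step $t$ of the block. The block contributes $\Delta=\sum_t(p_t-\hat p_t)^2$ to the total squared error. Given $g$, the true output is uniform on an affine subspace over $\mathbb F_2$, so each $p_t$ is $1/2$ or $1$.

If $\Delta\le1/16$, then each $\hat p_t$ is at least $1/4$, and so $\ln(p_t/\hat p_t)\le4|p_t-\hat p_t|$. By the Cauchy–Schwarz inequality,

$$\sum_t\log(p_t/\hat p_t)\le6\sqrt{B\Delta}.$$

On the other hand, apply Markov's inequality to (2), using Proposition 3 with $k=m/2$. With probability at least $1/2$, the sum on the left is at least $m/2-5\ge3m/8$. On this event,

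$$\Delta\ge\min\left(\frac1{16},\frac{(3m/8)^2}{36B}\right)=\frac{m}{1024(m+1)}\ge\frac1{1050}.$$

Hence $\operatorname{err}(Q)\ge1/(2100B)\ge10^{-4}m^{-2}$. ∎

### 4.2 Matching words

The linear solver forces dimensions up to $N^{\Theta(\log N)}$. To go further at smaller losses, let $n>\kappa\ge2$, let an instance be a list $g=(g_z)_{z\in Z}$ of words in $\mathbb F_2^\kappa$, and put $H_zg=g_z$. The search process then names a position at which the lists $x$ and $y$ agree.

We adapt Razborov's argument for set disjointness [7]. As in [5], the last step is the Markov brothers' inequality: a polynomial of degree at most $k$ that is bounded by one in absolute value on an interval of length $1/2$ has derivative at most $4k^2$ in absolute value there.

**Proposition 5.** *For this search problem and an integer $k\ge1$, every IO-OOM $Q$ of dimension $d\le2^{2k-n-3\kappa}$ satisfies*

$$\beta(\bar h)\le6k^22^{-\kappa}+1/\lambda\qquad\text{whenever }Q(\bar h)>0.$$

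*Proof.* Take $f$ from Proposition 2, so that $\|\hat f\|_1\le2^{k-\kappa}$. Draw the words $g_z$ independently, each equal to zero with probability $\rho$ and otherwise uniform among the nonzero words. Let $\varphi(\rho)$ be the resulting mean of $f$. Then $0\le\varphi\le1$, $\varphi(0)=0$ and $\varphi(2^{-\kappa})=\mathbb Ef$.

A nontrivial character of one word has mean $\theta=(2^\kappa\rho-1)/(2^\kappa-1)$. Thus

$$\varphi(\rho)=\sum_\chi\hat f(\chi)\,\theta^{|\chi|},$$

where $|\chi|$ counts the words on which $\chi$ is nontrivial. For $0\le\rho\le1/2$ we have $|\theta|\le1/2$. Keeping only the terms with $|\chi|\le k$ therefore gives a polynomial $\psi$ of degree at most $k$ with $|\psi-\varphi|\le2^{-\kappa}$ on this interval.

In particular $|\psi-1/2|\le1$ there, so $|\psi'|\le4k^2$. It follows that

$$\mathbb Ef=\varphi(2^{-\kappa})-\varphi(0)\le(4k^2+2)\,2^{-\kappa}\le6k^22^{-\kappa}.\qquad∎$$

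**Theorem 4.** *For each $0<\gamma<1/2$ there is a $\delta>0$ such that the following holds for all sufficiently small $\eta$. There is a finite POMDP with binary input and output such that, under uniform input,*

1. *an HMM with at most $\eta^{-3}$ states has loss at most $\eta^{1+\delta}$, and*
2. *every IO-OOM with loss at most $\eta$ has dimension greater than $2^{\eta^{-\gamma}}$.*

*Proof.* Fix an integer $s\ge2$ with $(s-1)/(2s+1)>\gamma$. For a large integer $j$ put

$$\kappa=2sj,\qquad n=(2s+1)j,\qquad k=2^{(s-1)j}.$$

Then $\lambda=2^j$, $2\kappa2^n\le B\le3\kappa2^n$ and $k\ge n+3\kappa$. For $d\le2^k$, Proposition 5 gives $\beta(\bar h)\le6/\lambda^2+1/\lambda\le2/\lambda$. By Lemma 2, the loss is then at least $(j-1)/B\ge2^{-n}/(12s)$.

Choose the largest $j$ with $2^{-n}/(12s)>\eta$. Then $2^n\le1/\eta$ and $2^n=\Theta(1/\eta)$, with constants depending on $s$. Hence $k\ge\eta^{-\gamma}$ for small $\eta$, which proves the second statement.

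The HMM of Proposition 1 has at most $6\kappa2^{3n}/\lambda\le\eta^{-3}$ states. Its loss is at most $2^{-n}/\lambda=O(\eta^{1+1/(2s+1)})$. So the first statement holds with $\delta=1/(2s+2)$. ∎

We add three remarks on the scope of these results.

**Remark 1.** The learning algorithm of [11] assumes a stationary and ergodic process. The examples can be made so by discarding the first $J$ steps, with $J$ uniform in $\{0,\dots,B-1\}$. This changes only the initial vector, and the same change can be made in the approximating models.

The upper bounds persist, because relative entropy is convex and does not increase under marginalization. For the lower bounds, note that our estimates of $\beta(\bar h)$ hold after every history, so they apply for each value of $J$. Knowing $J$ improves the true predictor by at most $\log B$ in total relative entropy. By Pinsker's inequality, the total expected squared difference between the two predictors is bounded as well. Theorems 2 to 4 therefore hold for stationary ergodic systems.

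**Remark 2.** Validity enters in Proposition 2, where the model's values must be probabilities for every input string, including the very rare strings used in the proofs of Propositions 3 and 5. The lower bounds make no claim about invalid models whose predictions are corrected by a nonlinear heuristic. The joint models need no correction, since they are HMMs.

**Remark 3.** By the scaling argument of Section 2, a joint OOM whose policy factor is exactly uniform gives an IO-OOM of no larger dimension and the same loss. So the lower bounds also measure the cost of imposing the known input policy on a joint model. This limits one answer to the question in [11] of how knowledge of the policy should be used. It does not explain the experiments reported there, where the true systems have small exact IO-OOMs.

## 5 Conclusion

Under uniform binary input and with binary output, joint OOMs and valid IO-OOMs are equally compact as exact models, but not as approximate ones. For $1/\log N\le\eta\le10^{-3}$, passing from an $N$-dimensional joint model with loss $\eta/2$ to an IO-OOM with loss $\eta$ requires dimension $N^{\Theta(1/\eta)}$ in the worst case. The obstacle lies in the model class, so no learning algorithm that returns valid IO-OOMs can avoid it. The results are asymptotic, and we have not optimized the constants.

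Three questions remain open:

- For $N=\eta^{-3}$, Theorems 1 and 4 place $\log D(N,\eta)$ between $\eta^{-1/2+o(1)}$ and $\eta^{-1-o(1)}$. We do not know the correct exponent.
- For the squared prediction error, Theorem 3 gives a separation but not a matching bound.
- Our joint models have polynomially small loss. It is open how small this loss must be, relative to $N$, before an IO-OOM of dimension polynomial in $N$, with an exponent independent of $\eta$, is guaranteed.
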